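\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\nb}{nb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{\textbf{An excluded binary tree theorem for the asymptotic Farkas Lemma}}
\author{Claude}
\date{Autonomous unpublished manuscript}
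\maketitle

\begin{abstract}
The reverse Farkas Lemma of Dinh, Goberna and Volle, and their test for its hidden assumption (feasibility at finite cost), involve the weak$^*$ closure of a set built from the data. We ask how many successive limits of sequences are needed to reach this closure when only the sparsity pattern is known. The variables are vectors of $\R^k$ placed at the vertices of a countable graph $G$, each convex constraint involves a finite clique, and the objective is a sum of nonnegative convex terms of the same kind. For $k\geq4$, one countable ordinal number of limits suffices for all such data if and only if $G$ contains no subdivision of the infinite binary tree. If such a graph is connected, infinite and locally finite, the optimal number lies strictly between $\omega^\beta$ and $\omega^{\beta+1}$, where $\beta$ indexes the last nonempty Cantor--Bendixson derivative of its space of ends. The same tree governs the hidden assumption when $m$ linear equations are added. Without the tree, the right-hand sides for which the assumption holds form a Borel set. With it, and $k\geq3m+4$, they can form any analytic convex subset of $\R^m$.
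\end{abstract}

\textbf{Key words } Convex infinite systems; Farkas Lemma; Weak$^*$ derived sets; Infinite graphs

\textbf{Mathematics Subject Classification } Primary 90C25; Secondary 46N10; 05C63; 03E15

\section{Introduction}

Let $G$ be a graph with a countable vertex set $V$, and give $X:=(\R^k)^V$ the product topology. A point of $X$ has a block $x_v\in\R^k$ at each vertex. We call a function on $X$ \textit{local} if it is proper, convex and lower semicontinuous, and depends only on the blocks of some finite clique of $G$. We study systems and objectives
\begin{equation}
\sigma:=\{f_i(x)\leq0,\ i\in I\},\qquad f:=\sum_{j\in\N}\ell_j, \label{1.1}
\end{equation}
where $I$ is arbitrary, all $f_i$ and $\ell_j$ are local, $\ell_j\geq0$, and $f$ is proper. Such data are said to be \textit{carried by} $G$. Infinite horizon programs are carried by a ray and multistage programs by a scenario tree. The complete graph carries every system with finitely many variables in each constraint.

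Dinh, Goberna and Volle \cite{DGV}, correcting and extending \cite[Lemma 4]{DGLS}, showed that $f(x)-\langle x^*,x\rangle\geq s$ follows from $\sigma$ exactly when $(x^*,-s)$ lies in the weak$^*$ closure of $\epi f^*+K$, where $K$ is the characteristic cone of $\sigma$. No constraint qualification is needed, but $f$ must be finite at some solution of $\sigma$. They characterized this \textit{hidden assumption} by means of the same closure.

The points of $\epi f^*+K$ are certificates with finitely many multipliers. To get from them to the closure one takes limits of sequences, then limits of such limits, and so on, possibly transfinitely. This raises the following question.

\medskip
(Q) \textit{For which graphs can the number of limits be bounded independently of the data, and how large is the bound?}
\medskip

We show that, for $k\geq4$, a countable bound exists if and only if $G$ contains no subdivided infinite binary tree. Every such graph has a type $(\alpha,n)$: it is exhausted by simpler graphs along cuts of at most $n$ vertices, and the countable ordinal $\alpha$ measures the depth of this recursion. Then $\omega^\alpha(kn+1)$ limits suffice for $K$, and $\omega^\alpha(kn+2)$ suffice for $\epi f^*+K$. No boundedness, transversality or Slater condition is imposed. For $k=1$, the first bound is attained for every $\alpha$ and $n$ by a linear system.

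Earlier results on the number of limits concern the ambient space rather than the pattern of the constraints. In a reflexive Banach space one limit is enough, which underlies sequential multiplier rules such as those of \cite{JLD}. Iterated weak$^*$ sequential closures go back to Banach and Mazurkiewicz. Convex sets requiring arbitrarily long countable iterations exist in spaces of countable dimension, by work of Nikod\'ym and Klee \cite{Klee}, and in the dual of every nonreflexive Banach space, by a theorem of Ostrovskii \cite{Ost} whose proof also uses trees.

When $G$ is a ray, the classical passage from finite to infinite horizons relies on compactness, regularity or transversality hypotheses \cite{Ber,Gri,RS}. A related question is asked for linear constraint loops in \cite[Open Problem 16]{BGOW}; see \cite[Section 9.2]{Loops} for compactness of integer runs with fixed coefficient matrices. In the present paper the ray is the first step of a transfinite induction over graphs. The dimension count used at each step is in the spirit of facial reduction \cite{BW}, and the graph theory comes from Halin \cite{Hal} and Seymour and Thomas \cite{ST}.

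Section 2 fixes the notation. Section 3 constructs the linear systems that give all our lower bounds. The main results are in Section 4: Theorem \ref{thm1} is the reverse Farkas Lemma with an explicit number of limits, Theorem \ref{thm2} characterizes the graphs that admit a countable bound, Theorem \ref{thm3} determines the bound up to a finite factor for connected locally finite graphs, and Theorem \ref{thm4} is the dichotomy for the hidden assumption. Section 5 draws consequences for consistency, optimality and scenario trees.

\section{Preliminaries}

We use the notation of \cite{DGV} and the calculus of relative interiors in \cite{Roc}. Thus $\cone D$ is the convex cone generated by $D\cup\{0\}$, and a bar denotes closure, taken in the weak$^*$ topology in dual spaces. If the sets $D_j$ contain $0$, then $\sum_jD_j$ is the union of their finite sums. The solution set of $\sigma$ is $A$, and
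\begin{equation*}
K:=\cone\Big(\{(0,1)\}\cup\bigcup_{i\in I}\epi f_i^*\Big),\qquad M:=\epi f^*+K .
\end{equation*}
For $f=0$ one has $M=K$. We read $(x^*,r)\in X^*\times\R$ as the inequality $\langle x^*,x\rangle\leq r$. If $\sigma$ is linear, $K$ consists of the finite nonnegative combinations of its constraints and of $0\leq1$.

If $A\cap\dom f\neq\emptyset$, then \cite[Theorem 4.1]{DGV} gives
\begin{equation}
\big[f(x)-\langle x^*,x\rangle\geq s\ \ \forall x\in A\big]\Longleftrightarrow(x^*,-s)\in\overline M. \label{2.1}
\end{equation}
If $A\cap\dom f=\emptyset$, then $\overline M=Z\times\R$ for a set $Z\supset\dom f^*$ \cite[Theorem 4.3]{DGV}. Since $f\geq0$ implies $0\in\dom f^*$, in both cases
\begin{equation}
\inf\nolimits_Af\geq s\Longleftrightarrow(0,-s)\in\overline M. \label{2.2}
\end{equation}
The formulas for conjugates of sums and suprema recalled in \cite[Section 2]{DGV} yield
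\begin{equation}
\epi f^*=\overline{\textstyle\sum_j\epi\ell_j^*}. \label{2.3}
\end{equation}

Each dual space below is a space $Y=\R^{(\Lambda)}$ of finitely supported vectors, with $\Lambda$ countable, in duality with $\R^\Lambda$. We write $Y_F$ for the vectors supported in $F\subset\Lambda$. By the Banach--Steinhaus theorem, every weak$^*$ convergent sequence lies in $Y_F$ for some finite $F$.

For $D\subset Y$ put $D^{(0)}:=D$, let $D^{(\xi+1)}$ be the set of limits of convergent sequences in $D^{(\xi)}$, and take unions at limit ordinals. Then $(D^{(\xi)})^{(\zeta)}=D^{(\xi+\zeta)}\subset\overline D$. These \textit{derived sets} are convex cones if $D$ is one. A linear map $\Phi$ between two such spaces sends $D^{(\xi)}$ into $(\Phi D)^{(\xi)}$.

\begin{definition}
The Farkas order $o_k(G)$ is the least countable ordinal $\xi$ such that $\overline M=M^{(\xi)}$ for all data on $(\R^k)^V$ carried by $G$. If there is none, $o_k(G):=\omega_1$.
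\end{definition}

All graphs are countable. For $U\subset V$, let $G[U]$ be the induced subgraph, $\partial U$ the set of vertices of $U$ with a neighbour outside $U$, and $\nb U:=\partial(V\setminus U)$. We say that $G$ \textit{contains the binary tree} if some subgraph of $G$ is a subdivision of the infinite rooted tree in which every vertex has two children.

\begin{definition}
Let $\alpha$ be a countable ordinal. The class $\cG_{<\alpha}$ consists of the finite graphs and of the members of all $\cG_\beta$, $\beta<\alpha$. A graph has type $(\alpha,n)$, where $n\in\N$, if its vertex set is the union of sets $U_0\subset U_1\subset\cdots$ with
\begin{equation*}
|\partial U_t|\leq n\quad\text{and}\quad G[U_t]\in\cG_{<\alpha}\quad\text{for all }t.
\end{equation*}
The class $\cG_\alpha$ consists of the graphs of type $(\alpha,n)$ for some $n$.
\end{definition}

A ray and an infinite star have type $(0,1)$, and a comb with infinite teeth has type $(1,1)$. Taking $U_t=V$ shows that $\cG_{<\alpha}\subset\cG_\alpha$.

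\begin{lemma}
\label{lem-type}
The classes $\cG_{<\alpha}$ and $\cG_\alpha$ are stable under taking subgraphs, forming finite disjoint unions, and adding finitely many vertices with arbitrary edges at them. In particular, a finite set may be turned into a clique. If $G$ has type $(\alpha,n)$, then replacing each vertex by a $k$-clique, and joining the cliques of adjacent vertices completely, gives a graph of type $(\alpha,kn)$.
\end{lemma}

\begin{proof}
Use induction on $\alpha$. The exhaustions for the four operations are $U_t\cap V'$, $U_t\cup U_t'$, $U_t\cup F$ and $U_t\times\{1,\dots,k\}$, respectively.
\end{proof}

An \textit{end} of $G$ is a map $\eta$ which assigns to each finite $S\subset V$ a component $\eta(S)$ of $G-S$, with $\eta(S')\subset\eta(S)$ for $S\subset S'$. For each end there is a ray with a tail in every $\eta(S)$, so this agrees with the usual notion \cite{DK}.

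Suppose that $G$ is connected, infinite and locally finite. Its ends form a nonempty compact metrizable space $\cE(G)$. The sets $\{\eta:\eta(S)=C\}$ form a clopen base, and such a set is homeomorphic to $\cE(G[C])$. Adding finitely many vertices of finite degree to a graph does not change this space (see \cite[Chapter 8]{Die}). We denote the $\beta$-th Cantor--Bendixson derivative by $\cE(G)^{[\beta]}$.

\section{Three counterexamples}

A \textit{ladder} consists of a countable set of nodes $w$ with countable ordinal labels $h(w)\geq1$, a source $0$ with $h(0)=0$, and, for each node $w$, a sequence $p_1(w),p_2(w),\dots$ of nodes or copies of the source. We require that $h(p_j(w))<h(w)$ for all $j$ and that
\begin{equation}
\xi<h(w)\ \Longrightarrow\ h(p_j(w))\geq\xi\text{ for all large }j. \label{3.1}
\end{equation}
Its system has real variables $z_w$ and $u_{w,j}$, with $z_0:=0$, and the constraints
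\begin{equation}
z_w\leq\frac1j+l\,z_{p_j(w)}+\frac1l\,u_{w,j},\qquad j,l=1,2,\dots \label{3.2}
\end{equation}
The origin satisfies all of them strictly.

\begin{lemma}
\label{lem-ladder}
For every node $w$, the inequality $z_w\leq0$ belongs to $\overline K\setminus K^{(h(w))}$.
\end{lemma}

\begin{proof}
By induction on $h(w)$, letting first $l$ and then $j$ tend to infinity, $z_w\leq0$ is a consequence of (\ref{3.2}). So it belongs to $\overline K$.

Call the constraints with fixed $(w,j)$ a group. Given a finite set $F$ of variables, say that a point $x\geq0$ is \textit{$(\xi,F)$-admissible} if every group $(w,j)$ violated by $x$ has $u_{w,j}\notin F$ and $h(p_j(w))\geq\xi$. We claim that such a point satisfies every inequality of $K^{(\xi)}$ whose variables lie in $F$.

For $\xi=0$, the inequality follows from finitely many constraints. These can be satisfied by increasing some variables $u_{w,j}\notin F$, which does not affect the inequality. The limit step is immediate.

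Let $x$ be $(\xi+1,F)$-admissible, and let the given inequality be a limit of inequalities of $K^{(\xi)}$ with variables in a finite set $F'\supset F$. Consider the finitely many violated groups $(w,j)$ with $u_{w,j}\in F'$. For each of them $p:=p_j(w)$ has $h(p)>\xi$, so $p$ is not the source. If $z_p=0$, replace this value by $\delta>0$. Then increase these variables $u_{w,j}$ until their groups hold, which is possible because $lz+u/l\geq2\sqrt{zu}$. Call the resulting point $x^\delta$.

A group violated by $x^\delta$ but not by $x$ has the form $(p,i)$, where $z_p$ was raised to $\delta$ and $1/i<\delta$. For small $\delta$, all these groups have $u_{p,i}\notin F'$ and, by (\ref{3.1}), $h(p_i(p))\geq\xi$. So $x^\delta$ is $(\xi,F')$-admissible and satisfies the limit inequality. Since $x^\delta|_F\to x|_F$ as $\delta\to0$, the claim follows.

Finally, let $\xi<h(w)$ and let $F$ be finite. For small $\delta>0$, the point with $z_w=\delta$ and all other coordinates zero is $(\xi,F)$-admissible. Hence $z_w\leq0$ is not a limit of inequalities of $K^{(\xi)}$ with variables in $F$. It therefore lies outside $\bigcup_{\xi<h(w)}K^{(\xi+1)}=K^{(h(w))}$.
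\end{proof}

For each countable $\beta>0$ fix ordinals $\beta_1\leq\beta_2\leq\cdots<\beta$ with $\sup_j(\beta_j+1)=\beta$. Both sequences $\omega^{\beta_j}j$ and $\omega^{\beta_1}+\cdots+\omega^{\beta_j}$ increase strictly to $\omega^\beta$.

\begin{example}
\label{ex1}
For every countable $\alpha$ and every $n\in\N$ there is a consistent linear system, with $k=1$ and carried by a graph of type $(\alpha,n)$, such that $K^{(\xi)}\neq\overline K$ for all $\xi<\omega^\alpha(n+1)$.
\end{example}

\begin{proof}
For $\alpha=n=0$ take $\{z\leq1/j,\ j\geq1\}$. In the other cases we use a ladder, with the graph in which $z_w$, $z_{p_j(w)}$ and $u_{w,j}$ are pairwise adjacent.

We define recursively a \textit{$\beta$-link} from $a$ to a new node $b$, with $h(b)=h(a)+\omega^\beta$. For $\beta=0$ put $p_j(b):=a$. For $\beta>0$ attach to $a$, for each $j$, a new chain of $j$ consecutive $\beta_j$-links, and let $p_j(b)$ be its last node. Condition (\ref{3.1}) holds in both cases.

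Let $U_t$ consist of $z_a$, $z_b$, the $u_{b,j}$ with $j\leq t$, and the variables of the first $t$ chains. Within the graph of the link, $\partial U_t\subset\{z_a,z_b\}$. Deleting finitely many vertices from $U_t$ leaves a finite disjoint union of subgraphs of smaller links. By induction and Lemma \ref{lem-type}, $U_t$ induces a member of $\cG_{<\beta}$, and the link belongs to $\cG_\beta$.

Now join $a_0=0,a_1,\dots,a_{n+1}$ by consecutive $\alpha$-links, and delete the node $a_{n+1}$ together with its groups. The unions of the sets $U_t$ of these links have their boundaries in $\{z_{a_1},\dots,z_{a_n}\}$, so the graph has type $(\alpha,n)$. For every $\xi<\omega^\alpha(n+1)$ some remaining node has label at least $\xi$, and Lemma \ref{lem-ladder} applies.
\end{proof}

We next place linear systems on a prescribed graph. A \textit{drawing} of a system in $G$ with \textit{congestion} $k$ assigns a nonempty connected vertex set to each variable. Each vertex must lie in at most $k$ of these sets, and the sets of the variables in any one constraint must have a common vertex.

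A drawing produces a linear system on $(\R^k)^V$ carried by $G$. Put a copy of each variable at every vertex of its set, equate adjacent copies, write each constraint at a common vertex, and leave the unused coordinates free. Apart from these free coordinates, the two systems have the same solutions. The linear map that identifies copies and deletes unused coordinates sends the new characteristic cone into the old one, and hence does the same for all derived sets. So the conclusion of Lemma \ref{lem-ladder} holds for a drawn ladder.

\begin{example}
\label{ex2}
Let $G$ be connected, infinite and locally finite, and let $\beta$ be a countable ordinal with $\cE(G)^{[\beta]}\neq\emptyset$. Then $G$ carries a consistent linear system with $k=4$ and $K^{(\omega^\beta)}\neq\overline K$.
\end{example}

\begin{proof}
We prove the following by induction on $\beta$. Given a vertex $v_0$ and a labelled node $a$, one can build a piece of ladder from $a$ to a node $b$ with $h(b)=h(a)+\omega^\beta$, and draw it with congestion $4$ so that the sets of $z_a$ and $z_b$ contain $v_0$. Taking $a$ to be the source then gives the result.

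Choose $\eta\in\cE(G)^{[\beta]}$ and a ray $R$ of $\eta$ starting at $v_0$. If $\beta=0$, put $p_j(b):=a$, assign $R$ to $z_a$ and $z_b$, and assign the $j$-th vertex of $R$ to $u_{b,j}$.

Let $\beta>0$. We first find disjoint connected sets $H_1,H_2,\dots$ missing $R$, and distinct vertices $v_1,v_2,\dots$ in this order on $R$, such that $v_j$ has a neighbour in $H_j$ and $\cE(G[H_j])^{[\beta_j]}\neq\emptyset$. At step $j$ we have a finite set $S$ such that $\eta(S)$ misses $H_1,\dots,H_{j-1}$ and the part of $R$ up to $v_{j-1}$. There is an end $\eta'\neq\eta$ in $\cE(G)^{[\beta_j]}$ with $\eta'(S)=\eta(S)$. For a large finite $S'\supset S$, the set $\eta'(S')$ misses $R$ and $\eta(S')$. Take a shortest path in $\eta(S)$ from $\eta'(S')$ to $R$. Let $v_j$ be its last vertex, and let $H_j$ consist of $\eta'(S')$ and its other vertices. For the next step, add this path and the part of $R$ up to $v_j$ to $S'$.

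Put $a_0:=a$. By induction, draw in $H_j$ a piece from $a_{j-1}$ to $a_j$, with $h(a_j)=h(a_{j-1})+\omega^{\beta_j}$, based at a neighbour of $v_j$. For $j\geq0$, add the segment of $R$ from $v_j$ to $v_{j+1}$ to the set of $z_{a_j}$, which makes that set connected. Finally put $p_j(b):=a_j$, assign $R$ to $z_b$, and assign $\{v_j\}$ to $u_{b,j}$. Each vertex of $R$ is used at most four times.
\end{proof}

Recall that a nonempty subset of $\R^m$ is \textit{analytic} if it is a continuous image of $\N^\N$ \cite{Kec}. The next system is an infinite version of the disjunctive formulation of Balas \cite{Bal}.

\begin{example}
\label{ex3}
Let $G$ contain the binary tree and let $D\subset\R^m$ be convex and analytic. Then $G$ carries a linear system, with $k=3m+4$, whose solution set has projection $D$ on $m$ of the coordinates.
\end{example}

\begin{proof}
We may assume that $D=\varphi(\N^\N)$ with $\varphi$ continuous. For a finite sequence $s$, let $[s]$ be the set of its infinite extensions and $sj$ its extension by $j$. Every $[s]$ splits into infinitely many sets of the same form on which $\varphi$ has arbitrarily small oscillation. After reindexing, we may thus suppose that, for $s\neq\emptyset$, the set $\varphi([s])$ lies in a closed cube $B_s$ of side $1/|s|$.

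Take variables $y_{s,j}\in\R^m\times\R$, for $j\geq0$, and $r_s\in\R$. Write $y_{s,0}=(x_s,\lambda_s)$. The constraints are $\lambda_\emptyset=1$ and
\begin{equation*}
y_{s,j}=y_{sj,0}+y_{s,j+1},\qquad(j+1)\|y_{s,j}\|_\infty\leq r_s,\qquad\lambda_{sj}\geq0,\qquad x_{sj}\in\lambda_{sj}B_{sj}.
\end{equation*}
They amount to linear inequalities.

Let $x=\varphi(\gamma)$. Put $y_{s,j}:=(x,1)$ when $s=(\gamma_0,\dots,\gamma_{p-1})$ and $j\leq\gamma_p$ for some $p\geq0$, and $y_{s,j}:=0$ otherwise. With large $r_s$ this is a solution, and $x_\emptyset=x$.

Conversely, in any solution $y_{s,j}\to0$ as $j\to\infty$, so that $(x_s,\lambda_s)=\sum_j(x_{sj},\lambda_{sj})$. Hence there is a probability measure $\mu$ on $\N^\N$ with $\mu([s])=\lambda_s$. For $s\neq\emptyset$ and $p>|s|$, the vector $x_s$ is the absolutely convergent sum of the $x_{s'}$ over the extensions $s'$ of $s$ of length $p$, and $\|x_{s'}-\int_{[s']}\varphi\,d\mu\|_\infty\leq\lambda_{s'}/p$. Thus $x_s=\int_{[s]}\varphi\,d\mu$.

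A convex subset of $\R^m$ contains the mean of every bounded measurable map with values in it, and the sum of every convergent convex series of its points. Indeed, if the point in question were outside, a separating hyperplane through it would carry all the mass, and one concludes by induction on the dimension. Therefore $x_s\in\lambda_sD$ for $|s|=1$, and then $x_\emptyset\in D$.

The pairs $(s,j)$, with children $(sj,0)$ and $(s,j+1)$, form the binary tree. In its subdivision, assign to the coordinates of $y_{s,j}$ the path from $(s,j)$ to its parent, or just the root if there is no parent. Assign to $r_s$ the ray through $(s,0),(s,1),\dots$. The congestion is $3(m+1)+1$.
\end{proof}

\section{The reverse Farkas Lemma on a graph}

The upper bound rests on three lemmas. The first one replaces compactness. Its sets need be neither closed nor bounded.

\begin{lemma}
\label{lem-path}
Let $E_0,E_1,\dots$ be affine spaces of dimension at most $d$, and let $R_t\subset E_t\times E_{t+1}$ be convex. Let $P_N$ be the set of paths $(e_0,\dots,e_N)$ with $(e_t,e_{t+1})\in R_t$ for $t<N$. Let $Q_t^N$ be its projection on $E_t$, and put $W_t:=\bigcap_{N>t}\overline{Q_t^N}$. Assume that, for infinitely many $t$,
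\begin{equation}
W_t\neq\emptyset\quad\text{and}\quad\dim W_t=\dim Q_t^N\text{ for some }N>t. \label{4.1}
\end{equation}
Then there is an infinite path.
\end{lemma}

\begin{proof}
\textit{Step 1: normalization.} Let $t_0<t_1<\cdots$ satisfy (\ref{4.1}). The projections of $P_N$ on $E_{t_j}\times E_{t_{j+1}}$ decrease with $N$, so their affine hulls are constant from some $N_j$ on. Let $R_j'$ be the relative interior of the projection of $P_{N_j}$. Its affine hull projects onto $\aff W_{t_j}$ and onto $\aff W_{t_{j+1}}$.

A finite or infinite path of positive length for the $R_j'$ can be filled in to a path for the $R_t$. Conversely, linear maps commute with relative interiors. So, if $N\geq N_0,\dots,N_{m-1}$, each point of $\ri P_N$ restricts to a path of length $m$ for the $R_j'$. It follows that the new relations have the limit sets $W_{t_j}$.

We may thus assume that each $R_t$ is relatively open, that $\aff R_t$ projects onto $E_t$ and $E_{t+1}$, and that $W_t$ has nonempty interior $O_t$ in $E_t$. Then $O_t\subset Q_t^N$ for all $N\geq t$. The composite relations $R_{s,t}\subset E_s\times E_t$, for $s<t$, are convex, and both they and their inverses send open sets to open sets.

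\textit{Step 2: choice of times.} Let $L_{s,t}$ be the set of affine functions $p$ on $E_t$ that are nonnegative on some $Q_t^N$ and bounded above on some nonempty fibre $R_{s,t}(e)$. The function $e\mapsto\sup p(R_{s,t}(e))$ is concave on the open convex set $R_{s,t}^{-1}(E_t)$. If it is finite at one point of this set, it is therefore finite at all of them. So $L_{s,t}$ is a convex cone.

For $r<s<t$ one has $L_{r,t}\subset L_{s,t}$, because $R_{s,t}(e_s)\subset R_{r,t}(e_r)$ along any path. By Ramsey's theorem there is an infinite set $\mathcal T\subset\N$ such that $\dim L_{s,t}$ has the same value for all $s<t$ in $\mathcal T$. Hence
\begin{equation}
\ri L_{r,t}\subset\ri L_{s,t}\qquad\text{for }r<s<t\text{ in }\mathcal T. \label{4.2}
\end{equation}

\textit{Step 3: extension.} It suffices to show that $O_r\subset R_{r,s}^{-1}(O_s)$ for $r<s$ in $\mathcal T$, since a path ending in $O_r$ can then be extended forever. Suppose that this inclusion fails. Its right-hand side is open and convex, so it misses an open ball $B\subset O_r$, with centre $e$. The open convex set $U:=R_{r,s}(B)$ misses $O_s$, and therefore it misses $W_s$.

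Fix $t>s$ in $\mathcal T$. Write $U$ as an increasing union of compact convex sets $C_j$ with $R_{s,t}(C_j)\neq\emptyset$. By compactness, $C_j$ misses $Q_s^N$ for some $N\geq t$ depending on $j$. Each point of $C_j$ is the last term of a path of length $s$, so $R_{s,t}(C_j)$ misses $Q_t^N$. Separating these two sets gives $p_j\in L_{s,t}$, of norm one in the space of affine functions, with $p_j\leq0$ on $R_{s,t}(C_j)$. A cluster point $p\neq0$ of $(p_j)$ satisfies
\begin{equation*}
p\in\overline{L_{s,t}},\qquad p\leq0\text{ on }R_{r,t}(B),\qquad p\geq0\text{ on }O_t.
\end{equation*}

Choose $w\in O_t$ with $p(w)>0$, then $w'$ with $w\in R_{r,t}(w')$, and then $\theta\in(0,1)$ with $(1-\theta)e+\theta w'\in B$. By convexity of $R_{r,t}$,
\begin{equation*}
p\leq-\frac{\theta}{1-\theta}\,p(w)<0\quad\text{on }R_{r,t}(e).
\end{equation*}
Take $q\in\ri L_{r,t}$. It is bounded above on $R_{r,t}(e)$, so $p+\varepsilon q$ is negative there for small $\varepsilon>0$. On the other hand, (\ref{4.2}) gives $p+\varepsilon q\in L_{s,t}$, so this function is nonnegative on some $Q_t^N$. Thus $R_{r,t}(e)$ misses $Q_t^N$, which contradicts $e\in Q_r^N$.
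\end{proof}

In the next two lemmas $Y=\R^{(V)}$, and we view its elements as linear forms on $\R^V$.

\begin{lemma}
\label{lem-step}
Let $U_0\subset U_1\subset\cdots$ have union $V$, and let $S_t\subset U_t$ satisfy $|S_t|\leq d$, where $d\geq1$. Put $Z_t:=S_t\cup(U_{t+1}\setminus U_t)$ and assume that $S_{t+1}\subset Z_t$. Let $\cK_0\subset Y_{U_0}$ and $\cK_{t+1}\subset Y_{Z_t}$ be convex cones containing $0$, and put $\cK_{\leq t}:=\cK_0+\cdots+\cK_t$ and $\cK:=\bigcup_t\cK_{\leq t}$. Suppose that an ordinal $\lambda$ satisfies
\begin{equation}
\overline{\cK_{\leq t}+L}=(\cK_{\leq t}+L)^{(\lambda)} \label{4.3}
\end{equation}
for every $t$, every finite $F\subset U_t$ and every convex cone $L\subset Y_F$ containing $0$. Then $\overline{\cK}=\cK^{(\lambda d)}$.
\end{lemma}

\begin{proof}
For a cone $C\subset Y$, let $C^+$ be the set of $x\in\R^V$ at which all members of $C$ are nonnegative. Given $y\notin\cK^{(\lambda d)}$, we must find $x\in\cK^+$ with $y(x)<0$.

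After merging the first stages, $y\in Y_{U_0}$. Choose increasing finite sets $F_t\subset U_t$ containing $S_t$ and the support of $y$. For $0\leq j<d$ define
\begin{equation*}
C_t^j:=\overline{\cK_{\leq t}+\big(\cK^{(\lambda j)}\cap Y_{F_t}\big)},\qquad
A_t^j:=\{x\in(C_t^j)^+:y(x)<0\},\qquad B_t^j:=A_t^j|_{S_t}.
\end{equation*}
By (\ref{4.3}), $C_t^j\subset\cK^{(\lambda(j+1))}$. So $y\notin C_t^j$, and $A_t^j\neq\emptyset$ by separation. The sets $A_t^j$ are convex, stable under positive multiples, and decreasing in both indices.

Let $j+1<d$ and $N\geq t$. Then $C_N^j\cap Y_{F_t}\subset C_t^{j+1}$. By the bipolar theorem, $C_N^j\cap Y_{F_t}$ is the set of forms on $\R^{F_t}$ that are nonnegative on $(C_N^j)^+|_{F_t}$. Hence $(C_t^{j+1})^+|_{F_t}$ lies in the closure of $(C_N^j)^+|_{F_t}$. Since $y<0$ is an open condition on $\R^{F_t}$,
\begin{equation}
B_t^{j+1}\subset\overline{A_N^j|_{S_t}}. \label{4.4}
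\end{equation}

For each $t$ one has $d\geq\dim B_t^0\geq\cdots\geq\dim B_t^{d-1}$. So we can fix $j$ such that one of the following holds for infinitely many $t$:
\begin{equation*}
\text{(a) }\ j<d-1\text{ and }\dim B_t^{j+1}=\dim B_t^j;\qquad\text{(b) }\ j=d-1\text{ and }\dim B_t^j\leq1.
\end{equation*}
Consider the relations $R_t:=\{(x|_{S_t},x|_{S_{t+1}}):x\in A_{t+1}^j\}$. In the notation of Lemma \ref{lem-path},
\begin{equation*}
A_N^j|_{S_t}\subset Q_t^N\subset B_t^j\qquad\text{for }N>t.
\end{equation*}
In case (a), (\ref{4.4}) gives $B_t^{j+1}\subset W_t$, and (\ref{4.1}) follows. In case (b), the $Q_t^N$ are nonempty subsets of a fixed linear space of dimension at most one, stable under positive multiples. There are only finitely many such sets, so the $Q_t^N$ are eventually constant, and (\ref{4.1}) holds again.

Lemma \ref{lem-path} now provides $x^t\in A_{t+1}^j$ such that $x^t$ and $x^{t+1}$ agree on $S_{t+1}$. Let $x$ equal $x^0$ on $U_0$ and $x^t$ on $U_{t+1}\setminus U_t$. Since $S_{t+1}\subset Z_t$, induction shows that $x=x^t$ on $Z_t$. Thus $x\in\cK^+$ and $y(x)=y(x^0)<0$.
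\end{proof}

An infinite sum in the objective couples all the variables. To handle it, we allow finitely many nonlocal constraints in the induction. Call a set $\sum_jD_j\subset Y$ a \textit{$G$-sum} if each $D_j$ is convex, contains $0$, and lies in $Y_Q$ for some finite clique $Q$.

\begin{lemma}
\label{lem-ind}
Let $G$ have type $(\alpha,m)$, with $m\geq1$, and let
\begin{equation*}
\cK=\mathcal L+\sum_{l=1}^q\cone(\rho_l+M_l),
\end{equation*}
where $q\geq0$, $\mathcal L$ is a convex cone generated by vectors supported in cliques, $\rho_l\in Y$, and each $M_l$ is a $G$-sum. Then $\overline{\cK}=\cK^{(\omega^\alpha(m+q))}$.
\end{lemma}

\begin{proof}
We use induction on $\alpha$. Let $(U_t)$ witness the type of $G$. Dropping its first terms, we may assume that all $\rho_l$ lie in $Y_{U_0}$. The \textit{stage} of a finite clique is the least $t$ such that $U_t$ contains it. Every clique of stage $t+1$ lies in $\partial U_t\cup(U_{t+1}\setminus U_t)$, and so does $\partial U_{t+1}$. Grouping by stages, write $\mathcal L=\sum_t\mathcal L_t$ and $M_l=\sum_tM_{l,t}$.

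Introduce new coordinates, with unit vectors $r_{l,t}$ for $t\geq0$, and put $r_{l,-1}:=\rho_l$. Define
\begin{equation*}
\cK_t:=\mathcal L_t+\sum_{l=1}^q\Big(\cone(r_{l,t-1}-r_{l,t}+M_{l,t})+\R_+r_{l,t}\Big),\qquad\widetilde{\cK}:=\sum_t\cK_t.
\end{equation*}
Add the coordinates $r_{l,s}$ with $s\leq t$ to $U_t$, and let $S_t$ consist of the original boundary $\partial U_t$ and $r_{1,t},\dots,r_{q,t}$. This is the situation of Lemma \ref{lem-step}, with $d=m+q$.

Let us check (\ref{4.3}) for $\lambda=\omega^\alpha$. If $U_t$ is finite, one limit suffices. Otherwise $G[U_t]\in\cG_\beta$ for some $\beta<\alpha$. This graph stays in $\cG_\beta$ when the new coordinates are added as vertices and $F$ is made a clique. The induction hypothesis applies to $\cK_{\leq t}+L$, with $q(t+1)$ in place of $q$. It shows that a finite multiple of $\omega^\beta$, which is less than $\omega^\alpha$, suffices. Therefore the closure of $\widetilde{\cK}$ is $\widetilde{\cK}^{(\omega^\alpha(m+q))}$.

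It remains to prove that
\begin{equation}
\widetilde{\cK}^{(\xi)}\cap Y=\cK^{(\xi)}\qquad\text{for all }\xi. \label{4.5}
\end{equation}
Telescoping gives $\cK\subset\widetilde{\cK}$, and hence the inclusion $\supset$. In an element of $\widetilde{\cK}\cap Y$, the terms with a given index $l$ form a finite sum
\begin{equation*}
\sum_t\big(\lambda_t(r_{l,t-1}-r_{l,t}+y_t)+\mu_tr_{l,t}\big),\qquad\lambda_t,\mu_t\geq0,\quad y_t\in M_{l,t}.
\end{equation*}
The new coordinates vanish, so $\lambda_{t+1}=\lambda_t-\mu_t$, and thus $\lambda_t\leq\lambda_0$. The sum equals $\lambda_0\rho_l+\sum_t\lambda_ty_t$. It lies in $\cone(\rho_l+M_l)$ because each $M_{l,t}$ is convex and contains $0$. This proves (\ref{4.5}) for $\xi=0$, and limit ordinals cause no difficulty.

Finally, let a sequence in $\widetilde{\cK}^{(\xi)}$ converge to $y\in Y$. Only finitely many new coordinates occur in it, and they tend to zero. Cancel them by adding nonnegative multiples of $r_{l,t}$ or $\rho_l-r_{l,t}$, both of which belong to $\widetilde{\cK}$. We obtain a sequence in $\widetilde{\cK}^{(\xi)}\cap Y$ with the same limit, which gives the successor step.
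\end{proof}

\begin{theorem}[Stable reverse Farkas Lemma with a bounded number of limits]
\label{thm1}
Let $(\sigma,f)$ be data on $(\R^k)^V$ carried by a graph of type $(\alpha,n)$. Whether or not $\sigma$ is consistent,
\begin{equation*}
\overline K=K^{(\omega^\alpha(kn+1))}\qquad\text{and}\qquad\overline M=M^{(\omega^\alpha(kn+2))}.
\end{equation*}
If $A\cap\dom f\neq\emptyset$, then for each $(x^*,s)\in X^*\times\R$ the following statements are equivalent:\newline
$\mathrm{(i)}$ $f(x)-\langle x^*,x\rangle\geq s$ is a consequence of $\sigma$.\newline
$\mathrm{(ii)}$ $(x^*,-s)\in(\epi f^*+K)^{(\omega^\alpha(kn+2))}$.
\end{theorem}

\begin{proof}
Replace each vertex by a $k$-clique, and add one vertex adjacent to all others for the last coordinate of $X^*\times\R$. The resulting graph $G'$ has type $(\alpha,kn+1)$. The epigraph of the conjugate of a local function is supported in a clique of $G'$. So Lemma \ref{lem-ind}, with $q=0$, gives the formula for $\overline K$.

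Since $\ell_j\geq0$, the set $M_0:=\sum_j\epi\ell_j^*+K$ is a $G'$-sum. By (\ref{2.3}), $M_0\subset M\subset\overline{M_0}$. Add an isolated vertex with unit vector $\rho$, and put $\cK:=\cone(\rho+M_0)$. If $y\in\overline M$, Lemma \ref{lem-ind} gives $\rho+y\in\cK^{(\omega^\alpha(kn+2))}$. Now $\rho+y\in\cK^{(\xi)}$ implies $y\in M_0^{(\xi)}$. This follows by induction on $\xi$, dividing the terms of an approximating sequence by their $\rho$-coordinates. The formula for $\overline M$ is proved, and (\ref{2.1}) yields $[\mathrm{(i)}\Longleftrightarrow\mathrm{(ii)}]$.
\end{proof}

\begin{remark}
By Example \ref{ex1}, the bound for $\overline K$ is optimal when $k=1$, for every $\alpha$ and $n$. We do not claim that the factor $kn+2$ in the bound for $\overline M$ is optimal.
\end{remark}

We now identify the graphs that have a type. The next two lemmas are variants of results in \cite{Hal,ST}, and the exchange of rays in the first proof is the pebble argument of \cite{Bow}. We prove them in the form needed here.

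\begin{lemma}
\label{lem-end}
Assume that $G$ does not contain the binary tree, and let $\eta$ be an end of $G$. There are finite sets $S_0\subset S_1\subset\cdots$, with union $V$, such that $\sup_t|\nb\eta(S_t)|<\infty$.
\end{lemma}

\begin{proof}
Let $\kappa(S)$ be the minimum of $|\nb\eta(S')|$ over all finite $S'\supset S$. This is a nondecreasing function of $S$, and the conclusion holds if it is bounded. Otherwise, choose increasing finite sets $S_t$ with union $V$ such that $D_t:=\eta(S_t)$ and $N_t:=\nb D_t$ satisfy $|N_t|=\kappa(S_t)\to\infty$.

Let $G_t$ be the graph induced on $(D_t\cup N_t)\setminus D_{t+1}$. Suppose that a finite set $Z$ of its vertices meets every $N_t$--$N_{t+1}$ path in $G_t$. The component of $G-Z$ containing $D_{t+1}$ then misses $N_t$. So it lies in $D_t$ and equals $\eta(S_t\cup Z)$. Its neighbours belong to $Z$, whence $|Z|\geq|N_t|$. By Menger's theorem, $G_t$ contains $|N_t|$ disjoint $N_t$--$N_{t+1}$ paths.

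A common vertex of $G_t$ and $G_s$, with $t<s$, lies in $N_{t+1},\dots,N_s$. Our paths therefore concatenate into infinitely many disjoint threads. Each thread is either a ray with a tail in every $D_t$, or a finite path whose last vertex has a neighbour in every $D_t$.

Suppose that infinitely many threads are finite. Any two of their last vertices can be joined through $D_t$ for arbitrarily large $t$, and hence by a path whose interior avoids a given finite set. We can then build a subdivided binary tree one edge at a time.

Otherwise infinitely many threads are rays. Suppose that we have built a finite tree whose $p$ active leaves start tails of $p$ distinct such rays, and that these tails otherwise miss the tree. Take a tail of one more ray, missing the tree, and call it vacant. Say that two of these $p+1$ rays are linked if, outside every finite set, some path joins them and has no inner vertex on any of the $p+1$ rays. All the rays have tails in each connected set $D_t$, so the graph of links is connected.

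A leaf can be prolonged along its ray and a distant linking path to a linked vacant ray. A tail of its former ray then becomes vacant. By finitely many such moves, the vacant ray becomes linked to the ray of any prescribed leaf. That leaf can now be split into two, one on each of these rays. Always splitting the oldest leaf, we obtain a subdivided binary tree. Both cases contradict the assumption.
\end{proof}

\begin{lemma}
\label{lem-graph}
If $G$ does not contain the binary tree, then $G\in\cG_\alpha$ for some countable $\alpha$.
\end{lemma}

\begin{proof}
Call $W\subset V$ \textit{wild} if $G[W]$ belongs to no $\cG_\alpha$. By Lemma \ref{lem-type}, a countable disjoint union of graphs that have a type has a type $(\alpha,0)$. Hence, if $W$ is wild and $S$ is finite, some component of $G[W]-S$ is wild.

Let $W$ be wild and connected. We claim that, for some finite $S$, two components of $G[W]-S$ are wild. If not, the unique wild components define an end $\eta$ of $G[W]$. Take sets $S_t$ from Lemma \ref{lem-end}. The sets $U_t:=W\setminus\eta(S_t)$ are not wild, increase to $W$, and have boundaries of bounded size in $G[W]$. So $W$ is not wild, a contradiction.

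Given $w\in W$, we may enlarge $S$ so that it is connected and contains $w$. Then $w$ is joined, by a finite tree with inner vertices in $S$, to vertices of two disjoint connected wild sets which miss $S$. Repeating this inside both sets produces a subdivided binary tree. Therefore there is no wild set.
\end{proof}

\begin{theorem}[Characterization of the graphs with countable Farkas order]
\label{thm2}
Let $G$ be a countable graph and let $k\geq4$. The following statements are equivalent:\newline
$\mathrm{(i)}$ $G$ does not contain the binary tree.\newline
$\mathrm{(ii)}$ $G$ has type $(\alpha,n)$ for some countable $\alpha$ and some $n\in\N$.\newline
$\mathrm{(iii)}$ $o_k(G)<\omega_1$.\newline
$\mathrm{(iv)}$ There is a countable $\xi$ such that $\overline K=K^{(\xi)}$ for every consistent linear system on $(\R^k)^V$ carried by $G$.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ is Lemma \ref{lem-graph}, $[\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}]$ is Theorem \ref{thm1}, and $[\mathrm{(iii)}\Longrightarrow\mathrm{(iv)}]$ is the case $f=0$.

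$[\mathrm{(iv)}\Longrightarrow\mathrm{(i)}]$ A subdivided binary tree is connected and locally finite, and its ends form a Cantor set. So Example \ref{ex2} applies to it for every countable $\beta$. A drawing in a subgraph of $G$ is a drawing in $G$. Hence (iv) fails whenever (i) does.
\end{proof}

\begin{theorem}[The Farkas order of a locally finite graph]
\label{thm3}
Let $G$ be connected, infinite and locally finite, and assume that it does not contain the binary tree. Then there is a largest ordinal $\beta$ with $\cE(G)^{[\beta]}\neq\emptyset$. It is countable, and
\begin{equation*}
\omega^\beta<o_k(G)<\omega^{\beta+1}\qquad\text{for every }k\geq4.
\end{equation*}
\end{theorem}

\begin{proof}
By Theorem \ref{thm2} and Example \ref{ex2}, some countable derivative of $\cE(G)$ is empty. By compactness there is a last nonempty one, and it is a finite set $\{\eta_1,\dots,\eta_p\}$. Example \ref{ex2} gives the lower bound.

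For the upper bound it suffices, by Theorem \ref{thm1}, to prove that $G\in\cG_\beta$. We use induction on $\beta$. Let $(S_t^i)_t$ be given by Lemma \ref{lem-end} for $\eta_i$, and put
\begin{equation*}
U_t:=V\setminus\bigcup_{i=1}^p\eta_i(S_t^i).
\end{equation*}
These sets increase to $V$ and have boundaries of bounded size. With $S:=\bigcup_iS_t^i$, the set $U_t\setminus S$ is a finite union of components of $G-S$, none of which is an $\eta_i(S)$. Each of them is either finite or has an end space whose $\beta$-th derivative is empty. By induction and Lemma \ref{lem-type}, $G[U_t]\in\cG_{<\beta}$.
\end{proof}

We turn to the hidden assumption. Given a continuous linear map $T:X\to\R^m$, put
\begin{equation*}
\vartheta(b):=\inf\{f(x):x\in A,\ Tx=b\},\qquad b\in\R^m.
\end{equation*}
The hidden assumption holds for $\sigma\cup\{Tx=b\}$ and $f$ exactly when $b$ lies in $\dom\vartheta=T(A\cap\dom f)$. This set is always convex and analytic.

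\begin{theorem}[Dichotomy for the hidden assumption]
\label{thm4}
Let $G$ be a countable graph.\newline
$\mathrm{(i)}$ If $G$ does not contain the binary tree, then $\vartheta$ and $\dom\vartheta$ are Borel for every $k$, all data carried by $G$, and every $T$.\newline
$\mathrm{(ii)}$ If $G$ contains the binary tree and $k\geq3m+4$, then every analytic convex subset of $\R^m$ equals $\dom\vartheta$ for $f=0$, some linear system carried by $G$, and some $T$. In particular, non-Borel sets occur when $k\geq10$.
\end{theorem}

\begin{proof}
$\mathrm{(i)}$ Turn the finitely many blocks on which $T$ depends into a clique. By Lemmas \ref{lem-graph} and \ref{lem-type}, the new graph has a type. It carries all the systems $\sigma\cup\{Tx=b\}$, whose sets of certificates are
\begin{equation*}
M_b:=M+\{(T^*u,\langle u,b\rangle):u\in\R^m\}.
\end{equation*}
By Theorem \ref{thm1} and (\ref{2.2}), there is one countable $\xi$ such that, for all $b$ and $s$,
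\begin{equation}
\vartheta(b)\geq s\Longleftrightarrow(0,-s)\in M_b^{(\xi+1)}. \label{4.6}
\end{equation}

Exhaust $X^*\times\R$ by increasing finite-dimensional subspaces $Y_i$ containing $T^*(\R^m)\times\R$. Let $C_i^\zeta(b)$ be the closure of $M_b^{(\zeta)}\cap Y_i$. We claim that $\{b:C_i^\zeta(b)\cap O\neq\emptyset\}$ is Borel for all countable $\zeta$ and all open $O\subset Y_i$. Whenever this holds for open sets, it also holds for compact sets, by taking their $1/p$-neighbourhoods, and hence for $\sigma$-compact sets.

For $\zeta=0$ the set in question is open, since $M_b\cap Y_i$ consists of the points $y+(T^*u,\langle u,b\rangle)$ with $y\in M\cap Y_i$ and $u\in\R^m$. For $\zeta>0$ one has
\begin{equation*}
M_b^{(\zeta)}=\bigcup_{\zeta'<\zeta}\ \bigcup_{j\geq i}C_j^{\zeta'}(b).
\end{equation*}
So $C_i^\zeta(b)$ meets $O$ exactly when one of these countably many sets does. As $O$ is $\sigma$-compact in $Y_j$, the claim follows by induction. Applying it to the compact set $\{(0,-s)\}$, we see that the right-hand side of (\ref{4.6}) is a Borel condition on $b$.

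$\mathrm{(ii)}$ The first assertion is Example \ref{ex3}. For the second, take the union of the open unit disc and an analytic non-Borel subset of the unit circle.
\end{proof}

\begin{remark}
The obstruction in (ii) does not depend on the form of the certificates. Suppose that the inconsistency of $\sigma\cup\{Tx=b\}$ were equivalent to the existence of a point $c$, in some Polish space, satisfying a Borel condition on $(b,c)$. Then $\dom\vartheta$ and its complement would both be analytic, and hence Borel by Suslin's theorem \cite[Theorem 14.11]{Kec}.
\end{remark}

\section{Applications}

We begin with the existence theorem \cite[Theorem 3.1]{DGL} and with the test for the hidden assumption. The closure in each can now be replaced by a prescribed number of limits.

\begin{corollary}[Existence theorem]
Let $(\sigma,f)$ be data on $(\R^k)^V$ carried by a graph of type $(\alpha,n)$.\newline
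$\mathrm{(i)}$ $\sigma$ is inconsistent if and only if $(0,-1)\in K^{(\omega^\alpha(kn+1))}$.\newline
$\mathrm{(ii)}$ $A\cap\dom f=\emptyset$ if and only if $\{0\}\times\R\subset M^{(\omega^\alpha(kn+2))}$.
\end{corollary}

\begin{proof}
Combine (\ref{2.2}) with Theorem \ref{thm1}. For (i), take $f=0$ and $s=1$.
\end{proof}

The same replacement is possible in the optimality condition of \cite[Proposition 5.2]{DGV}.

\begin{corollary}[An asymptotic optimality condition]
For the same data, let $\overline x\in A\cap\dom f$ and $x^*\in X^*$. Then $\overline x$ minimizes $f-x^*$ on $A$ if and only if
\begin{equation*}
\big(x^*,\langle x^*,\overline x\rangle-f(\overline x)\big)\in(\epi f^*+K)^{(\omega^\alpha(kn+2))}.
\end{equation*}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm1} with $s=f(\overline x)-\langle x^*,\overline x\rangle$.
\end{proof}

Finally, let $G$ be a countable rooted tree. The data it carries are multistage convex programs with nonnegative costs. The block $x_v$ is the decision taken after the history $v$, and constraints and costs couple it with the preceding decision. The infinite branches are the infinite scenarios.

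\begin{corollary}[Scenario trees]
For a countable rooted tree $G$ and $k\geq10$, the following statements are equivalent:\newline
$\mathrm{(i)}$ There are only countably many infinite scenarios.\newline
$\mathrm{(ii)}$ $o_k(G)<\omega_1$.\newline
$\mathrm{(iii)}$ The value function $\vartheta$ is Borel for all data carried by $G$ and every $T$.
\end{corollary}

\begin{proof}
The infinite branches form a closed subset of $V^\N$. By the perfect set theorem, it is uncountable exactly when $G$ contains the binary tree. Now apply Theorems \ref{thm2} and \ref{thm4}.
\end{proof}

\begin{remark}
Suppose that a shock may occur in each period, and that at most $p$ shocks occur in all. The tree consists of the finite $0$--$1$ sequences with at most $p$ ones, and the $p$-th derivative of its end space is a single point. By Theorem \ref{thm3}, for $k\geq4$ its Farkas order lies strictly between $\omega^p$ and $\omega^{p+1}$. Thus each additional shock multiplies the number of limits by $\omega$, up to a finite factor. With no restriction on the shocks, no countable bound exists.
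\end{remark}

\end{document}
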